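# Limits of Conflict Separation for Graph Coloring with Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Hoeve's framework for graph coloring refines a relaxed decision diagram by separating edge conflicts, until an integer flow over the diagram proves optimality. We show that the final diagram can be exponentially larger than necessary, even in the best case. We construct 10-chromatic graphs on $n$ vertices for which a diagram of constant width, obtained by node merging, proves optimality. On these graphs, conflict separation without arc redirection needs $2^{\Omega(n)}$ nodes for every variable ordering and every choice of conflicts. With arc redirection, the procedure still uses only states of the exact diagram. We determine the worst-case cost of this restriction on states. When $W$ and $n/W$ exceed a constant, and states may repeat within a layer, matching a merged diagram of width $W$ takes width $(n/W)^{\Theta(W)}$ under the best ordering. In particular, separation with arbitrary redirection can need $2^{\Omega(n)}$ nodes where $O(n^2)$ suffice.

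**Keywords** Graph coloring · Decision diagrams · Column elimination · Lower bounds

## 1 Introduction

An exact method for graph coloring must show that no coloring with fewer colors exists. Van Hoeve [10] does this with a relaxed decision diagram [1] whose paths include all independent sets of the graph. A constrained integer flow over the diagram gives a lower bound. When a flow path contains two adjacent vertices, that conflict is separated and the flow is recomputed. The method is competitive with branch-and-price on the DIMACS benchmark, and it has since grown into the general framework of column elimination [12].

Its main theoretical support is a best-case result: the procedure can stop with a diagram that is exponentially smaller than the exact diagram for the same variable ordering [10, Theorem 7]. A more demanding benchmark is the smallest diagram that proves optimality and can be compiled by node merging [4], using the same state information. One might hope that conflict separation comes within a polynomial of this benchmark when it is given the best ordering and the best conflicts. We show that it does not.

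The closest earlier work is by Cire and Hooker [8], who showed that a diagram can grow exponentially when a prescribed list of partial assignments is separated. In our setting the algorithm chooses what to separate, and it only has to reach a bound. Brand and Held [7] showed that the linear relaxation of the flow model over an exact diagram gives the fractional chromatic number. Karahalios and van Hoeve [11] studied variable orderings experimentally. In knowledge compilation, de Colnet and Mengel [9] proved a result of a similar type for a different method: bottom-up compilation can be exponential when a small representation exists.

We borrow two standard ideas. Expanders yield lower bounds on exact diagrams under all orderings [6], and replacing variables by several copies turns width into size in proof complexity [2]. Our task is to make these ideas defeat separation while a small relaxed diagram still proves optimality.

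**Contributions.** We prove three results, where $n$ is the number of vertices.

1. There are 10-chromatic graphs on which a merged diagram of constant width proves optimality, while separation without arc redirection needs $2^{\Omega(n)}$ nodes, for all orderings and all choices of conflicts (Theorem 1). This is the variant used in the benchmark comparison of [10]. Up to constants, no larger gap is possible.
2. With arc redirection, the diagram still has only exact states. When $W$ and $n/W$ exceed a constant, there are graphs on which a merged diagram of width $W$ proves optimality, while diagrams with exact states need width $(n/W)^{\Omega(W)}$ under every ordering (Theorem 2).
3. This bound is tight for diagrams with exact states, if a state may be repeated within a layer. For $W\le n$, width $(en/W)^W$ always suffices under the reversed ordering (Theorem 3).

Our small diagrams prove optimality through the integer flow model. Our lower bounds hold for that model, and therefore also for its linear relaxation.

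## 2 Decision Diagrams with Eligible Sets

### 2.1 Definitions

Let $G=(V,E)$ be a graph with chromatic number $\chi(G)$. An ordering identifies $V$ with $\{1,\dots,n\}$. We write $V_i=\{i,\dots,n\}$, and $N(J)$ for the set of vertices with a neighbor in $J$. For $S\subseteq V_i$, the transitions of the independent set model [4] are
$$\tau_i(S,0)=S\setminus\{i\},\qquad \tau_i(S,1)=S\setminus(\{i\}\cup N(\{i\})).$$

**Definition 1** A *state diagram* for $G$ has layers $1,\dots,n+1$. Each node $u$ in layer $i$ has a state $S(u)\subseteq V_i$. The first layer is a single root with state $V$, and the last is a single terminal. A node $u$ in layer $i\le n$ has one outgoing 0-arc. It also has one outgoing 1-arc if $i\in S(u)$, and none otherwise. Each $\ell$-arc $(u,v)$ from layer $i$ ends in layer $i+1$ and satisfies
$$S(v)\supseteq\tau_i(S(u),\ell).\tag{1}$$
The arc is *exact* if equality holds. The *width* is the largest number of nodes in a layer.

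Distinct nodes may have equal states. Top-down compilation, which gives a merged node the union of the merged states, produces state diagrams. Conversely, given a state diagram, we can recompute each state from the root down as the union of its incoming transitions, and delete forbidden 1-arcs and unreachable nodes. This yields a merged diagram of no larger width and with no additional paths.

A path *selects* vertex $i$ if it uses a 1-arc from layer $i$. A set $J\subseteq\{1,\dots,i-1\}$ *leads to* a node $u$ in layer $i$ if a path from the root to $u$ selects exactly $J$. In that case (1) gives
$$S(u)\supseteq V_i\setminus N(J).\tag{2}$$
A set is *accepted* if it leads to the terminal. By (1), every independent subset of $S(u)$ is the selected set of a path from $u$ to the terminal. In particular, all independent sets are accepted.

Let $F(D)$ be the least number of accepted sets of $D$ that partition $V$. By path decomposition, this is the value of the integer flow model of [10], and $F(D)\le\chi(G)$. We say that $D$ *proves optimality* if $F(D)=\chi(G)$. The procedures of [10] cannot finish before this holds. Our proofs also apply when the sets need only cover $V$.

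**Definition 2** A state in layer $i$ is *exact* if it equals $V_i\setminus N(I)$ for some independent set $I\subseteq\{1,\dots,i-1\}$. An *exact-state diagram* is a state diagram whose states are all exact.

The exact diagram of $G$ has one node for every exact state of every layer, and only exact arcs. An exact-state diagram may use far fewer states.

### 2.2 Conflict Separation

We restate Algorithm 1 of [10]. Its input is a path from the root and a first conflict $(j,k)$ on that path. That is, the path selects adjacent vertices $j<k$, and the vertices it selects before $k$ are independent. Let $u_i$ and $l_i$ be the node and arc label of the path in layer $i$. A *separation* sets $w_j=u_j$ and performs the following steps for $i=j,\dots,k-1$.

1. Compute $S=\tau_i(S(w_i),l_i)$.
2. If layer $i+1$ has a node with state $S$, call it $w_{i+1}$. Otherwise create $w_{i+1}$ with state $S$. The new node copies the 0-arc of $u_{i+1}$, and also the 1-arc if $i+1\in S$.
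3. Point the $l_i$-arc of $w_i$ to $w_{i+1}$.

We allow the input path to use arcs that were present at any earlier time. This covers the separation of several conflicts per iteration.

**Definition 3** The initial diagram has one node, with state $V_i$, in each layer $i$. A *refinement diagram* is obtained from it by any finite sequence of separations. In a *refinement diagram with redirection*, the head of an arc may also be changed at any time, subject to (1).

The second notion includes the heuristic of [10, Section 7.4], which builds on [3,14]. Neither notion requires the conflicts to come from an optimal flow.

**Lemma 1** *A refinement diagram, with or without redirection, is an exact-state diagram with distinct states in each layer. During each separation, $S(w_i)\subseteq S(u_i)$ for $j\le i\le k$.*

*Proof* We use induction on the operations. The initial diagram has the stated properties, and redirection preserves them. States never change, so all earlier arcs satisfy (1).

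Consider a separation, and let $J$ be the independent set selected before $k$. By (2), $S(w_j)$ contains $J\cap V_j$. By independence, each $S(w_i)$ then contains $J\cap V_i$, so $w_i$ has an $l_i$-arc for $i<k$. An allowed transition from an exact state gives an exact state. Monotonicity of $\tau_i$ and (1) give $S(w_i)\subseteq S(u_i)$. Hence the arcs to be copied exist, and their copies satisfy (1). Step 2 keeps the states distinct. □

A refinement diagram is therefore never larger than the exact diagram. We will not use the claim that separation introduces no new paths [10, Lemma 2], because it can fail when step 2 reuses a node.

*Example 1* Let $V=\{1,\dots,5\}$, with edges $\{1,5\}$, $\{2,5\}$ and $\{3,4\}$. Separating the path that selects $\{1,5\}$ creates a node with state $\{3,4\}$ in layer 3. Its 1-arc ends in state $\{4,5\}$. Next separate the path that selects $\{3,4\}$. The set $\{2,3,4\}$ is now rejected. Finally separate the path that selects $\{2,5\}$. Then $\{2\}$ leads to the existing node with state $\{3,4\}$, and $\{2,3,4\}$ is accepted again.

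The basic procedure terminates nonetheless. Separating a conflict on a current path makes the first inexact arc after $u_j$ exact, and it changes no exact arc. The number of such separations, without redirection, is thus at most the number of arcs of the exact diagram.

## 3 What a Refinement Diagram Must Remember

Without redirection, a diagram forgets old decisions before recent ones. If it still excludes a vertex $k$ because of an old decision, it must also record the consequences of later decisions. The next lemma makes this precise. The set $Z$ allows us to disregard some vertices.

**Lemma 2** *Let $D$ be a refinement diagram without redirection. Let $1\le y\le z\le k\le n$ and $X,Z\subseteq V_z$. Call a vertex $i<z$ light if it has no neighbor in $Z$. Suppose that*

*(i) no light vertex $i<y$ has a neighbor in $X$, and*

*(ii) no light vertex $i$ with $y\le i<z$ is adjacent to $k$.*

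*If a set $J$ of light vertices leads to a node $v$ in layer $z$ with $k\notin S(v)$, then $S(v)\cap X=X\setminus N(J)$.*

*Proof* Call an $\ell$-arc $(u,u')$ from layer $i$ *active* if $y\le i<z$, $Z\subseteq\tau_i(S(u),\ell)$, and $k\notin S(u')$. If an active arc is a 1-arc, then $i$ is light and hence not adjacent to $k$. By (1), it follows that
$$k\notin S(u)\quad\text{for every active arc }(u,u').\tag{3}$$

We claim that every active arc that is ever present satisfies
$$S(u')\cap X=\tau_i(S(u),\ell)\cap X.\tag{4}$$
We use induction on the time at which the arc is created. No initial arc is active, and the arcs set in step 3 are exact.

It remains to consider an active arc $(w_i,u')$ that is copied from $(u_i,u')$, during a separation that starts in layer $j<i$. Since $S(w_i)\subseteq S(u_i)$, the arc $(u_i,u')$ is active as well. It therefore satisfies (4), and $k\notin S(u_i)$ by (3). It suffices to show that $S(w_i)$ and $S(u_i)$ agree on $X$.

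The states of $w_j,\dots,w_i$ form a decreasing sequence whose last member contains $Z$. Hence
$$Z\subseteq S(w_{h+1})\subseteq\tau_h(S(u_h),l_h)\qquad\text{for }j\le h<i.$$
Let $h_0=\max\{j,y\}$. Start from $k\notin S(u_i)$ and apply (3) backwards along the input path. This shows that all arcs $(u_h,u_{h+1})$ with $h_0\le h<i$ are active. By induction they satisfy (4).

The states of $w_{h_0}$ and $u_{h_0}$ agree on $X$. If $h_0=j$, these are the same node. Otherwise $h_0=y$, and $S(w_y)=V_y\setminus N(I)$ for some $I\subseteq\{1,\dots,y-1\}$ by Lemma 1. This state contains $Z$, so all vertices of $I$ are light. By (i) it contains $X$, and so does its superset $S(u_y)$.

From layer $h_0$ to layer $i$, both sequences of states undergo the same transitions on $X$. They thus agree on $X$ in layer $i$, which proves the claim.

Now consider the path of $J$. Because $J$ is light, every transition on this path retains $Z$. Applying (3) backwards from $v$ shows that its arcs between layers $y$ and $z$ are active. Its state in layer $y$ contains $X$, by (i) and (2). The lemma follows by applying (4) to these arcs. □

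For a fixed ordering, this already has a strong consequence.

*Example 2* Take a clique $c_1,\dots,c_r$, with $r\ge4$. Between each $c_i$ and $c_{i+1}$ in the ordering, insert new vertices $a_1,\dots,a_r,b_1,\dots,b_r$ whose only edges are the pairs $\{a_h,b_h\}$. Then $n<2r^2$. A diagram of width 2 proves $\chi(G)=r$ by recording whether a clique vertex has been selected.

In contrast, a refinement diagram without redirection and of width less than $2^r$ has $F(D)\le3$. To see this, take a path that has just selected $c_i$, and extend it by each subset of the next $r$ vertices. Apply Lemma 2 with $y=a_1$, $z=b_1$, $k=c_{i+1}$, $X=\{b_1,\dots,b_r\}$ and $Z=\emptyset$. If all $2^r$ extensions excluded $c_{i+1}$, they would end in distinct nodes. So one of them can continue along 0-arcs and select $c_{i+1}$. By induction, some accepted set contains the whole clique. The remaining vertices form two independent sets.

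This example is easy under another ordering. We next construct graphs for which no ordering helps.

## 4 Graphs with Narrow Optimality Proofs

### 4.1 Construction

Let $H$ be an orientation of a simple graph with $M$ vertices and maximum degree at most 4. Assume that its number of arcs is even and larger than $M$. Neighbors and distances in $H$ ignore the orientation. Let $V(H)$ be partitioned into *classes* $A_1,\dots,A_t$. An arc is *backward* if its head is in an earlier class than its tail. We require:

- **(H1)** Each class $A_s$ is independent, and the head of an arc leaving $A_s$ has exactly one neighbor in $A_s$.
- **(H2)** Every backward arc has its tail in $A_t$.

Each $a\in V(H)$ has a *block* $Q_a$ of vertices, containing a nonempty *core* $R_a$. The blocks are disjoint and have equal size, and the cores have equal size. Let $\Gamma$ be a graph on $U=\bigcup_aQ_a$ with the following properties:

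- Each block is a clique.
- Distinct blocks $Q_a$ and $Q_b$ are joined by edges only if $a$ and $b$ are adjacent in $H$.
- For every arc $(a,b)$, all edges between $Q_a$ and $R_b$ are present.

A set *realizes* an arc $(a,b)$ with $a\in A_s$ if it intersects $R_b$ and every block $Q_{a'}$ with $a'\in A_s$. Such a set is not independent. We extend $\Gamma$ to a graph $G$ that forces one color class to realize an arc.

Fix a proper coloring $\varphi:V(H)\to\{1,\dots,5\}$. We use $q=4+5|Q_a|$ colors: the four colors $0,\alpha,\beta,\gamma$, and disjoint sets $P_1,\dots,P_5$ of size $|Q_a|$. Choose subsets $P'_i\subseteq P_i$ of size $|R_a|$. The vertices of $G$ are as follows, each with a list of colors.

| Vertex | List |
|---|---|
| a vertex of $R_a$ | $\{0\}\cup P'_{\varphi(a)}$ |
| a vertex of $Q_a\setminus R_a$ | $\{0\}\cup(P_{\varphi(a)}\setminus P'_{\varphi(a)})$ |
| $d_a$, for each $a\in V(H)$ | $\{\gamma\}\cup P_{\varphi(a)}$ |
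| $d'_a$, for each $a\in V(H)$ | $\{\gamma\}\cup P'_{\varphi(a)}$ |
| $p_e$, for each arc $e$ of $H$ | $\{\alpha,\beta,\gamma\}$ |
| $p_*$ | $\{\alpha,\beta\}$ |
| a *palette vertex* for each color $c$ | $\{c\}$ |

The *standard ordering* starts with the palette vertices and $p_*$. It then has one *segment* for each $b\in V(H)$, taking the classes $A_1,\dots,A_t$ in turn. The segment of $b$ consists of the vertices $p_e$ for the arcs with head $b$, followed by $d_b$, $d'_b$ and $Q_b$.

The edges of $G$ are those of $\Gamma$ and the following:

- The vertex $d_a$ is joined to all of $Q_a$, and $d'_a$ is joined to all of $R_a$.
- For $e=(a,b)$ with $a\in A_s$, the vertex $p_e$ is joined to $d'_b$ and to every $d_{a'}$ with $a'\in A_s$.
- The vertices $p_*$ and $p_e$, taken in the standard ordering, form a cycle. This cycle is odd.
- Any two vertices with disjoint lists are joined.

Let $o$ be the palette vertex of color 0. All lists in $U$ contain 0, so $G[U]=\Gamma$ and $o$ has no neighbor in $U$. Let $G^\circ$ be obtained from $G$ by deleting all edges between different blocks.

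**Lemma 3** *The following hold.*

*(a) In every $q$-coloring of $G^\circ$, the color class of $o$ realizes an arc.*

*(b) If $C\subseteq U$ realizes an arc, then $G-(C\cup\{o\})$ is $(q-1)$-colorable.*

*(c) $\chi(G)=q+1$.*

*(d) For every $T\subseteq V(H)$ with $|T|\le M/20$, there are $a_1,a_2\in V(H)\setminus(T\cup N_H(T))$ such that every vertex outside $U\cup\{o\}$ is adjacent to all of $Q_{a_1}$ or to all of $Q_{a_2}$.*

*Proof* (a) The palette vertices form a $q$-clique, so we can name the colors after them. Every vertex then has a color from its list. Since the cycle is odd, some $p_e$ has color $\gamma$. Let $e=(a,b)$ with $a\in A_s$. Then $d'_b$ has a color in $P'_{\varphi(b)}$. The clique $R_b\cup\{d'_b\}$ must use every color of $P'_{\varphi(b)}\cup\{0\}$, so color 0 appears in $R_b$. The same argument applies to the clique $Q_{a'}\cup\{d_{a'}\}$ for each $a'\in A_s$.

(b) Let $C$ realize $e=(a,b)$ with $a\in A_s$. Color each block $Q_c$ bijectively with $P_{\varphi(c)}$, using $P'_{\varphi(c)}$ on its core. This is a proper coloring of $\Gamma$. Now delete $C$ and $o$. Give $d'_b$ the color of a deleted vertex of $R_b$. For $a'\in A_s$, give $d_{a'}$ the color of a deleted vertex of $Q_{a'}$. Give color $\gamma$ to $p_e$ and to all other vertices $d_c$ and $d'_c$. Color the rest of the cycle alternately with $\alpha$ and $\beta$, and give each remaining palette vertex its own color. This coloring respects the lists, is proper, and avoids color 0.

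(c) A set that realizes an arc contains an edge, so (a) gives $\chi(G)>q$. By (H1), a minimal set $C$ that realizes a given arc contains exactly one edge. Two colors suffice for $C\cup\{o\}$, so (b) gives $\chi(G)\le q+1$.

(d) The set $T\cup N_H(T)$ has at most $M/4$ vertices, so it meets at most $M$ arcs. Let $(a_1,a_2)$ be any other arc. Then $\varphi(a_1)\ne\varphi(a_2)$. The list of a vertex outside $U\cup\{o\}$ avoids 0 and meets at most one set $P_i$. It is therefore disjoint from all lists in one of the two blocks. □

### 4.2 Diagrams That Prove Optimality

**Lemma 4** *Suppose that $H$ has $b_0$ backward arcs. Under the standard ordering, $G$ has a state diagram of width at most $2^{O(t)}(b_0+1)$ that proves optimality. The implied constant is absolute.*

*Proof* We combine two diagrams. The first, $D_1$, is the exact diagram of $G^\circ$. It is also a state diagram for $G$.

Cut the standard ordering at any point. For a vertex before the cut, its $G^\circ$-neighbors after the cut are determined by the following data:

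- its row in the table;
- its list, if it is not a palette vertex;
- for a palette vertex, which of the 14 sets $\{0\},\{\alpha\},\{\beta\},\{\gamma\},P'_i,P_i\setminus P'_i$ contains its color;
- the class of $a$ for a vertex $d_a$, and the class of the tail of $e$ for a vertex $p_e$;
- whether it lies in a segment split by the cut, and whether it is the last cycle vertex before the cut.

These data take $O(t)$ values. An exact state depends only on which values occur among the selected vertices. Hence $D_1$ has width $2^{O(t)}$.

For the second diagram, $D_2$, call a block *hit* if one of its vertices has been selected. A node of $D_2$ records:

- the set $\Sigma$ of indices $s$ such that every completely read block of $A_s$ is hit;
- whether the partly read block, if there is one, is hit;
- the first backward arc $(a,b)$, if any, for which a vertex of $R_b$ has been selected.

The last item is well defined, because (H1) and (H2) allow at most one backward arc into each vertex. The next record is determined by the current record and the arc label. There are at most $2^{t+1}(b_0+1)$ records per layer, and those of the last layer are identified.

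The state of a node consists of all unread vertices, with two exceptions. It omits $R_b$ for every arc $(a,b)$ such that $Q_a$ is hit and $a\in A_s$ for some $s\in\Sigma$. It also omits $Q_a$ if $(a,b)$ is the recorded backward arc. The record determines this state. An unread vertex becomes omitted only at a step that selects one of its neighbors, so (1) holds.

The diagram $D_2$ rejects every set $C$ that realizes an arc $(a,b)$. Let $a\in A_s$. If the arc is not backward, then all blocks of $A_s$ are read and hit before $Q_b$ is reached. Hence no vertex of $R_b$ can be selected. If the arc is backward, then $s=t$, and some backward arc $(a',b')$ is recorded before class $A_t$ is reached. No vertex of $Q_{a'}$ can then be selected, although $C$ intersects this block.

Let $D$ be the product of $D_1$ and $D_2$, where the state of a pair of nodes is the intersection of their states. It is a state diagram of the claimed width, and it accepts the sets accepted by both factors. Suppose that $q$ accepted sets cover $V$. They are independent in $G^\circ$, so they contain the classes of a $q$-coloring of $G^\circ$. By Lemma 3(a), one of them realizes an arc, which $D_2$ does not allow. Thus $F(D)=q+1$. □

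The next lemma is the starting point of both lower bounds.

**Lemma 5** *Let $D$ be a state diagram for $G$, under any ordering, that proves optimality. Let $C\subseteq U$ realize an arc and contain exactly one edge $\{j,k\}$, and let $j<z\le k$. Then $J=(C\cup\{o\})\setminus V_z$ leads to a node $v$ in layer $z$ with $k\notin S(v)$.*

*Proof* The set $J$ is independent, so $v$ exists. The set $(C\cup\{o\})\cap V_z$ is also independent, and by (2) its vertices other than $k$ lie in $S(v)$. If $k\in S(v)$, then $D$ accepts $C\cup\{o\}$. Lemma 3(b) would then give $F(D)\le q$. □

## 5 Lower Bound Without Redirection

We use the following consequence of a theorem of Bollobás [5]. There is a constant $\eta\in(0,1]$ such that, for every sufficiently large $m$, some simple 4-regular graph on $m$ vertices has at least $\eta|T|$ edges leaving each vertex set $T$ with $|T|\le m/2$. We call such a graph an *expander*. At least $\eta|T|/4$ vertices outside such a set $T$ have a neighbor in $T$.

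**Lemma 6** *There is a constant $\kappa>0$ with the following property. For every ordering of a sufficiently large expander on $M$ vertices, there are an interval $Y$ within the first $\lfloor M/20\rfloor$ positions and an edge $\{j,k\}$ such that*

*(a) $j$ precedes $Y$, while $k$ follows $Y$ and has no neighbor in $Y$;*

*(b) at least $\kappa M$ vertices that follow $Y$ have their first neighbor in $Y$.*

*Proof* Let $T$ consist of the first $\lfloor M/20\rfloor$ vertices, and $T_0$ of the first $\lfloor\eta|T|/32\rfloor$. At least $\eta|T|/4$ vertices outside $T$ have a neighbor in $T$. At most $4|T_0|\le\eta|T|/8$ of them have a neighbor in $T_0$. So there is a set $X_0$ of at least $\eta|T|/8$ vertices outside $T$ whose first neighbors lie in $T\setminus T_0$.

Split $T\setminus T_0$ into a number of intervals that is bounded in terms of $\eta$, each with fewer than $\eta|T_0|/4$ vertices. One interval $Y_0$ contains the first neighbors of $\Omega(M)$ vertices of $X_0$. The set of vertices preceding $Y_0$ has size between $|T_0|$ and $M/2$, so it has more than $|Y_0|$ outside neighbors. Hence some edge $\{j,k\}$ has $j$ before $Y_0$ and $k$ after $Y_0$.

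Remove the neighbors of $k$ from $Y_0$. They are the first neighbors of at most 16 vertices, and at most five intervals remain. One of these is the required interval $Y$. □

**Theorem 1** *There are constants $W_0$ and $\varepsilon>0$, and graphs $G$ with $\chi(G)=10$ and arbitrarily many vertices $n$, with the following properties.*

*(a) Under some ordering, a state diagram of width at most $W_0$ proves optimality.*

*(b) Under every ordering, every refinement diagram without redirection that proves optimality has width at least $2^{\varepsilon n}$.*

*Proof* Take an expander on $M$ vertices, with $M$ large. Each vertex has at most 16 others within distance 2. We can thus partition the vertices greedily into 17 sets in which all distances are at least 3. Split each set into $\lceil50/\kappa\rceil$ parts of nearly equal size. This gives a constant number $t$ of classes, each of size at most $\kappa M/40$. Obtain $H$ by directing every edge towards the later class. Then (H1) holds, and none of the $2M$ arcs is backward.

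Apply the construction of Section 4 with $Q_a=R_a=\{a\}$, so that $\Gamma$ is the expander itself. We obtain $q=9$ and $n=5M+10$. Lemmas 3(c) and 4 give $\chi(G)=10$ and part (a).

For (b), fix any ordering of $G$, and let $D$ be a refinement diagram without redirection that proves optimality. Apply Lemma 6 to the induced ordering of $U$, to obtain $Y$ and $\{j,k\}$. In the ordering of $G$, let $y$ be the position of the first vertex of $Y$, and let $z-1$ be the position of its last vertex.

Let $T$ consist of the first $\lfloor M/20\rfloor$ vertices of $U$, and let $Z=\{a_1,a_2\}$ be given by Lemma 3(d). Then $Z\subseteq V_z$. The light vertices, in the sense of Lemma 2, are exactly the vertices of $U\cup\{o\}$ before $z$. By Lemma 6(a), condition (ii) of Lemma 2 holds.

The edge $\{j,k\}$ is an arc $(a,b)$ of $H$, in one of its two directions. Let $a\in A_s$ and $B=A_s\cup\{b\}$. This set realizes the arc and contains no other edge.

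At most $17|B|\le\kappa M/2$ vertices lie within distance 2 of $B$ in $H$. Discard them from the vertices given by Lemma 6(b). A ball of radius 3 has at most 53 vertices. From the remaining vertices we can therefore choose a set $X$ with pairwise distances at least 4 and
$$|X|\ge\kappa M/106.$$
For $x\in X$, let $f(x)\in Y$ be its first neighbor in $H$. No light vertex before $y$ is adjacent to $x$, so condition (i) of Lemma 2 holds.

Let $X'\subseteq X$ and $C=B\cup f(X')$. By the distance conditions, $\{j,k\}$ is the only edge in $C$. By Lemma 5, the set $J=(C\cup\{o\})\setminus V_z$ leads to a node $v$ in layer $z$ with $k\notin S(v)$. The distance conditions also give $N(J)\cap X=X'$. All vertices of $J$ are light, so Lemma 2 yields
$$S(v)\cap X=X\setminus X'.$$
Distinct sets $X'$ thus give distinct nodes, and layer $z$ has at least $2^{|X|}=2^{\Omega(n)}$ nodes. □

A separation adds at most one node per layer. On these graphs, every run without redirection therefore performs $2^{\Omega(n)}$ separations before it proves optimality.

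## 6 Redirecting Arcs

Lemma 2 does not cover redirection, but Lemma 1 does. We now study the class of all exact-state diagrams.

### 6.1 Lower Bound

A merged state can record that a block was hit without recording which vertex hit it. We design the blocks so that an exact state must reveal a label of that vertex.

**Theorem 2** *There are constants $K$ and $\delta>0$ such that, for all integers $W\ge K$ and $n\ge KW$, some graph $G$ with at most $n$ vertices has the following properties.*

*(a) Under some ordering, a state diagram of width at most $W$ proves optimality.*

*(b) Under every ordering, every exact-state diagram that proves optimality has width at least $(n/W)^{\delta W}$. In particular, this holds for refinement diagrams with redirection.*

*Proof* We first build a graph from a large integer $m$ and an integer $L\ge2$, which we choose at the end.

*The graph.* Orient an expander on $m$ vertices along an Euler tour, so that all indegrees and outdegrees are 2. Obtain $H$ by replacing each arc with a directed path of three arcs. Then $H$ has $M=5m$ vertices and $6m$ arcs, and each vertex has equal indegree and outdegree.

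Let $A_1$ contain the first interior vertex of each path. Divide the second interior vertices between $A_2$ and $A_3$, so that each original vertex has one in-neighbor in each class. Let $A_4$ contain the original vertices. Conditions (H1) and (H2) hold with $t=4$, and there are $2m$ backward arcs.

The block $Q_a$ is a clique on the triples $(a,g,x)$, with *row* $g\in\{0,\dots,L\}$ and *column* $x\in\{1,\dots,L\}$. Its core is row 0. For each arc $(a,b)$, we define
$$(a,g,x)\text{ is adjacent to }(b,g',x')\iff g'\in\{0,x\}.\tag{5}$$
This graph $\Gamma$ meets the requirements of Section 4. The resulting graph $G$ has
$$(5m+5)L(L+1)+16m+5\le14mL^2$$
vertices. By Lemma 4, a state diagram of width at most $c_0m$ proves optimality, where $c_0\ge1$ is an absolute constant.

*Choice of a layer.* Fix any ordering, and let $D$ be an exact-state diagram that proves optimality. Given a layer $z$, call the vertices before $z$ *read*. Call $a\in V(H)$ *touched* if every column of $Q_a$ contains a read vertex. An untouched block thus has an entirely unread column. The number of touched vertices grows from 0 to $M$ in steps of at most one. Choose $z$ so that the set $T$ of touched vertices has size $\lfloor M/20\rfloor=\lfloor m/4\rfloor$.

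Let $\partial$ be the number of arcs with exactly one end in $T$, and let $T_0=T\cap A_4$. Expansion gives $\partial\ge\eta|T_0|$. An interior vertex in $T$ lies on a path that has an end in $T_0$ or contains one of these $\partial$ arcs. Hence
$$|T|\le9|T_0|+2\partial\le11\partial/\eta.$$
Exactly half of the $\partial$ arcs leave $T$, because indegrees equal outdegrees. There are four classes, and outdegrees are at most 2. So there are a class $A_s$ and a set $T^*\subseteq T\cap A_s$ with
$$|T^*|\ge\eta|T|/176=\Omega(m),$$
such that each $a\in T^*$ has an arc to an untouched vertex. For each $a\in T^*$, fix such an arc $(a,b)$ and an entirely unread column $x$ of $Q_b$.

*Counting nodes.* For each $\lambda\in\{1,\dots,L\}^{T^*}$, form a set $J_\lambda$ by taking one read vertex from each block $Q_a$ with $a\in T\cap A_s$. If $a\in T^*$, take it from column $\lambda_a$. Add $o$ if it is read. This set is independent, so it leads to a node $v_\lambda$ in layer $z$. By exactness, $S(v_\lambda)=V_z\setminus N(I)$ for some set $I$ of read vertices. The set $I$ need not be contained in $J_\lambda$, but (2) gives
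$$N(I)\cap V_z\subseteq N(J_\lambda).\tag{6}$$

Let $a\in T^*$, with its fixed arc $(a,b)$ and column $x$. We claim that the vertices of this column that are missing from $S(v_\lambda)$ are exactly $(b,0,x)$ and $(b,\lambda_a,x)$.

By (H1), the only vertex of $J_\lambda$ with neighbors in $Q_b$ is the one in $Q_a$. By (5) and (6), no other vertex of the column is missing.

Next let $k=(b,0,x)$. Let $C$ consist of $J_\lambda\cap U$, the vertex $k$, and one unread vertex from each untouched block of $A_s$. Then $C$ realizes $(a,b)$, and its only edge joins $k$ to the read vertex in $Q_a$. Lemma 5 gives $k\notin S(v_\lambda)$. Hence some $w\in I$ is adjacent to $k$.

Suppose that $w\notin U$. Since $w\ne o$, it is adjacent to all of one of the two blocks given by Lemma 3(d). That block contains unread vertices and has no neighbor in $J_\lambda$, which contradicts (6). So $w\in U$, and there are three cases.

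- If $w\in Q_b$, then $w$ is adjacent to the whole unread column $x$.
- If $w=(c,g',x')$ for an arc $(b,c)$, then $g'\in\{0,x\}$ by (5). Again $w$ is adjacent to the whole column.
- If $w=(c,g',x')$ for an arc $(c,b)$, then $w$ is adjacent to $(b,x',x)$.

In every case, some vertex $(b,g,x)$ with $g\ge1$ is missing from $S(v_\lambda)$. The only candidate is $(b,\lambda_a,x)$, which proves the claim.

The state $S(v_\lambda)$ therefore determines $\lambda$. Layer $z$ has at least $L^{|T^*|}=L^{\Omega(m)}$ nodes.

*Parameters.* Take $m=\lfloor W/c_0\rfloor$ and $L=\lfloor\sqrt{n/(14W)}\rfloor$. Then $G$ has at most $n$ vertices, and (a) holds. If $K$ is large enough, then $m$ is sufficiently large, $m\ge W/(2c_0)$, and $L\ge\max\{2,(n/W)^{1/3}\}$. This gives (b). □

**Corollary 1** *There are graphs with chromatic number 35 and arbitrarily many vertices $n$ for which a state diagram with $O(n^2)$ nodes proves optimality, while refinement with redirection needs $2^{\Omega(n)}$ nodes under every ordering.*

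*Proof* Take $L=2$ in the construction above. Then $q=34$ and $n=\Theta(m)$. □

### 6.2 A Matching Upper Bound

Reversing an automaton by the subset construction [13] keeps track of the nodes that accept the suffix read so far. We adapt this idea to obtain exact states. For each node that may reject the suffix, we store one selected vertex that is missing from its state.

**Theorem 3** *Let $D$ be a state diagram of width $W\le n$ for a graph on $n$ vertices. Under the reversed ordering, there is an exact-state diagram $D'$, possibly with repeated states, of width at most $(en/W)^W$ that accepts only sets accepted by $D$. In particular, $F(D')\ge F(D)$.*

*Proof* The diagram $D'$ reads the vertices $n,n-1,\dots,1$. After it has read $V_{i+1}$, its node is an independent set $X\subseteq V_{i+1}$ with $|X|\le W$. The state of this node is $\{1,\dots,i\}\setminus N(X)$, which is exact for the reversed ordering. The root is $X=\emptyset$.

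To define the $\ell$-arc for vertex $i$, let $X^+=X$ if $\ell=0$, and $X^+=X\cup\{i\}$ if $\ell=1$. The latter arc exists only if $i\notin N(X)$, so $X^+$ is independent. For each node $u$ in layer $i$ of $D$ with $X^+\not\subseteq S(u)$, pick the smallest vertex of $X^+\setminus S(u)$. The arc ends in the set $X'$ of picked vertices.

We have $|X'|\le W$, and (1) holds because $X'\subseteq X^+$. The root of $D$ has state $V$, so the last layer of $D'$ consists of $\emptyset$ alone. The width is at most $\sum_{h\le W}\binom nh\le(en/W)^W$.

We prove the following by downward induction on $i$. If $J\subseteq V_i$ leads to $X'$ in $D'$, then every node $u$ in layer $i$ of $D$ with $X'\subseteq S(u)$ has a path to the terminal that selects exactly $J$.

This is trivial for $i=n+1$. For $i\le n$, let the last arc on the path of $J$ be the $\ell$-arc from $X$ to $X'$. By the choice of $X'$, the inclusion $X'\subseteq S(u)$ implies $X^+\subseteq S(u)$. So $u$ has an $\ell$-arc $(u,v)$. Since $X^+$ is independent, (1) gives $X\subseteq S(v)$. The induction hypothesis supplies the rest of the path.

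For $i=1$, the statement applies to the root of $D$, which proves the theorem. □

The two lower bounds thus have different causes. By Theorem 3, the graphs of Theorem 1 have exact-state diagrams of polynomial size that prove optimality. They are hard because of the way separation copies arcs. The graphs of Theorem 2 are hard for any rule that places the arcs.

## 7 Conclusion

We showed that the best-case guarantee of [10] cannot be strengthened to a polynomial comparison with node merging. Without redirection, conflict separation can need width $2^{\Omega(n)}$ under every ordering, where constant width suffices. The restriction to exact states, which redirection does not remove, has worst-case cost $(n/W)^{\Theta(W)}$ when $W$ and $n/W$ exceed a constant.

The constants in our constructions are large, and we did not optimize them. Theorem 3 concerns the existence of exact-state diagrams, and we do not claim that a particular redirection heuristic finds them. Our lower bounds do not cover refinement methods that create merged states. They show that a refinement method over eligible sets must use states outside the exact diagram if it is to compete with the best merged diagram on all graphs.
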